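# On the Price of Implicit Bias in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of interpolating methods is commonly explained by an implicit bias: a preference among the solutions of $Xw=y$, such as a norm or a mirror map, that is fixed before the data are seen. The optimal response-linear interpolator of Oravkin and Rebeschini is instead reached from an initialization that depends on the data. We ask how much is lost by forbidding this dependence. To treat all implicit biases at once, convex or not, we consider every estimator that sees the data only through the set of interpolators. For Gaussian features and noise, we find the best such estimator for every prior at finite sample size, and we give the best preconditioner in closed form. For Gaussian priors, the worst-case ratio between the excess risks of the best implicit bias and of the optimal interpolator converges to $1+1/(\gamma+2\sqrt\gamma)$ as $d/n\to\gamma>1$. At finite size it is at most $4/3+O(1/(d-n))$, with no assumption on the spectra of the covariances. For a prior of random signs the ratio is unbounded: every implicit bias can have nearly the risk of the zero estimator while another interpolator has risk exponentially small in $\gamma$.

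## 1 Introduction

An overparametrized model can fit its training data in infinitely many ways, and the optimization algorithm decides which fit is returned. In many cases the decision follows a preference that does not depend on the data. In linear regression, mirror descent returns the interpolator closest to its initialization in Bregman divergence (Gunasekar et al., 2018). Gradient flow on a diagonal linear network minimizes a potential determined by the initialization (Woodworth et al., 2020). Much of the statistical theory of interpolation therefore studies the minimizer of a fixed function, most often the Euclidean norm, over the set of interpolators (Bartlett et al., 2020; Hastie et al., 2022).

Several works look for the best such function in the limit where the dimension $d$ is proportional to the sample size $n$. Amari et al. (2021) and Wu and Xu (2020) found the quadratic norms that minimize the bias and the variance separately. Sun et al. (2021) optimized the asymptotic risk over weighted norms for jointly diagonal covariances. The work closest to ours is Varma and Hassibi (2025). For a diagonal covariance and a signal with independent coordinates, they bound from below the asymptotic risk of all separable convex potentials, and they attain the bound under a log-concavity condition.

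Oravkin and Rebeschini (2021) took a different route. They minimized the risk over all interpolators that are linear in the response. Their optimum $w_O$ is the limit of preconditioned gradient descent started at a ridge estimator, so the potential that it minimizes depends on the data. They also showed that starting the same algorithm at zero can be arbitrarily worse. Varma and Hassibi point out that $w_O$ lies outside their class and describe the difference as subtle. To our knowledge, it has not been quantified.

In this paper we determine the size of this difference. We use only one property of an implicit bias: its output is a function of the affine space $\{w:Xw=y\}$. This space is not a sufficient statistic, because it forgets which linear combinations of the equations are reliable. The question thus becomes one about lost information, and it can be answered without convexity, separability or asymptotics. We show that the best implicit bias returns a weighted centroid of the space.

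Is the initialization of $w_O$ worth an unbounded factor against every fixed preconditioner? It is not. Gradient descent started at zero with an explicit preconditioner has at most about $4/3$ times the excess risk of $w_O$, uniformly over the covariances and the signal-to-noise ratio.

Could a better potential remove the remaining factor? It could not. For Gaussian priors we compute the worst-case factor at every ratio $d/n$, and no implicit bias improves on it. For a prior of random signs the factor is unbounded.

Limits of implicit regularization are also known in stochastic convex optimization (Dauber et al., 2020). Our benchmark is itself an interpolator, so the loss that we measure differs from the cost of interpolation relative to ridge regression studied by Cheng et al. (2022) and Zhou et al. (2024).

## 2 Problem setup

We observe $X\in\mathbb R^{n\times d}$ and $y=Xw^\star+\xi$. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$. The signal $w^\star$ is drawn from a prior with mean zero and covariance $\frac{r^2}{d}\Phi$. The variables $X,\xi,w^\star$ are independent, the matrices $\Sigma$ and $\Phi$ are positive definite, and $\delta=r^2/\sigma^2\in(0,\infty)$. We make no other assumption on $\Sigma$ and $\Phi$. In particular, they need not commute.

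The expected excess risk of an estimator $w$ is
$$\mathcal E(w)=\mathbb E\,(w-w^\star)^T\Sigma(w-w^\star),$$
where the expectation is over all the randomness, including $X$. We write $\gamma=d/n$ and assume $d\ge n+2$. For $d\in\{n,n+1\}$ every interpolator has infinite expected risk.

## 3 Interpolators

An interpolator is an estimator with values in $\mathcal G=\{w\in\mathbb R^d:Xw=y\}$. The element of $\mathcal G$ with the smallest risk, which one can find only by knowing $w^\star$ (Muthukumar et al., 2020), has expected excess risk
$$V=\frac{\sigma^2n}{d-n-1}.$$
An estimator is *response-linear* if it is linear in $y$ for each $X$.

**Definition 1** (Oravkin and Rebeschini, 2021). The *optimal response-linear interpolator* is
$$w_O=\Big(\frac\delta d\Phi X^T+\Sigma^{-1/2}(X\Sigma^{-1/2})^\dagger\Big)\Big(I_n+\frac\delta dX\Phi X^T\Big)^{-1}y .$$

When the prior is Gaussian, $w_O$ minimizes $\mathcal E$ among all interpolators, linear or not (see A.2). We compare it with the following class.

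**Definition 2.** An *implicit bias* is an interpolator of the form $w=f(\mathcal G)$ with $f$ measurable. The rule $f$ may depend on $n,d,\Sigma,\sigma^2$, on the prior, and on independent randomness. We denote this class by $\mathcal I$.

The class contains $\arg\min_{w\in\mathcal G}\psi(w)$ for every potential $\psi$ that is chosen independently of the data and has a unique minimizer on $\mathcal G$. It therefore contains the interpolating limits of mirror descent from any data-independent initialization. It also contains random draws from a fixed density restricted to $\mathcal G$. The term implicit bias is sometimes used more broadly, for the limit of any algorithm. Here it always refers to Definition 2.

For a deterministic positive definite $P$, the potential $w^TP^{-1}w$ gives the response-linear implicit bias
$$w_P=PX^T(XPX^T)^{-1}y .$$
This is the limit of gradient descent preconditioned by $P$ and started at zero, for small constant step sizes.

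## 4 Main results

We first identify the best implicit bias. For an observer who sees only $\mathcal G$, noise in the labels is exactly equivalent to noise in the parameter.

**Proposition 1.** Let $g\sim\mathcal N(0,I_d)$ and $\chi\sim\chi^2_{d-n+1}$ be independent of each other and of $(X,w^\star)$. Let $p$ be the density of
$$\widetilde w=w^\star+\frac{\sigma}{\sqrt\chi}\,\Sigma^{-1/2}g .$$
Then $(w^\star,\mathcal G)$ has the same law as $(w^\star,\{w:Xw=X\widetilde w\})$. For every prior, $\mathcal E$ is minimized over $\mathcal I$ by the centroid
$$w_I=\frac{\int_{\mathcal G}w\,p(w)\,dw}{\int_{\mathcal G}p(w)\,dw}.$$

The covariance of $\widetilde w$ is $\sigma^2P^\star$, where
$$P^\star=\frac\delta d\,\Phi+\frac1{d-n-1}\,\Sigma^{-1}.$$
This matrix is the optimal preconditioner.

**Proposition 2.** The interpolator $w_{P^\star}$ minimizes $\mathcal E$ among all response-linear implicit biases, and in particular among all $w_P$. If the prior is Gaussian, then
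$$\Big(1-\frac2{d-n+1}\Big)\mathcal E(w_{P^\star})\le\mathcal E(w_I)\le\mathcal E(w_{P^\star}).\tag{1}$$

For $\Phi=I_d$ and diagonal $\Sigma$, the limiting form of $P^\star$ is the quadratic potential that Varma and Hassibi (2025) proved asymptotically optimal among separable convex potentials. Proposition 2 holds at finite $n$ and $d$, and (1) extends the comparison to all implicit biases.

Our main result bounds the loss of $w_{P^\star}$ relative to $w_O$.

**Proposition 3.** For all $d\ge n+2$ and all $\Sigma,\Phi,\delta$,
$$\mathcal E(w_O)\ge\frac34\cdot\frac{d-n-2}{d-n-1}\;\mathcal E(w_{P^\star})\tag{2}$$
and
$$\mathcal E(w_O)\ge\Big(1-\frac1{(1+\sqrt\gamma)^2}-\frac5{d-n}\Big)\mathcal E(w_{P^\star}).\tag{3}$$

Oravkin and Rebeschini showed that the bias-optimal choice $P=\Phi$ and the variance-optimal choice $P=\Sigma^{-1}$ can each be arbitrarily worse than $w_O$. By (2), their weighted sum $P^\star$ is always within a constant factor of $w_O$ once $d\ge n+3$.

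With arbitrary spectra, the risks conditional on $X$ need not concentrate, so the proof does not use limiting spectral distributions. It bounds the loss in terms of one random quantity, the residual degrees of freedom. The correlation of this quantity with the risk is then controlled by an exact integration by parts on the orthogonal group.

## 5 Comparison of interpolators

We now show that the loss is positive in every anisotropic problem and that the constants in Proposition 3 are sharp.

### 5.1 A gap for every anisotropic problem

Let $\tau_1\ge\dots\ge\tau_d$ be the eigenvalues of $r^2\Sigma^{1/2}\Phi\Sigma^{1/2}$. Let $\bar\tau$ be their mean and $\operatorname{Var}(\tau)=\frac1d\sum_i(\tau_i-\bar\tau)^2$.

**Proposition 4.** We have
$$\mathcal E(w_{P^\star})-\mathcal E(w_O)\ge\frac{\sigma^2\,V\,\operatorname{Var}(\tau)}{2\gamma^2(\tau_1+\gamma V)^3}.$$
The left side vanishes if and only if $\Phi$ is proportional to $\Sigma^{-1}$.

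Suppose that the prior is Gaussian, $\sigma^2$ is fixed, $d/n$ has a limit in $(1,\infty)$, $\tau_1$ is bounded and $\operatorname{Var}(\tau)$ is bounded away from zero. Then (1) and Proposition 4 show that every implicit bias stays a fixed amount above $w_O$ in risk.

### 5.2 The worst case

The largest loss occurs in the strong weak features model (Richards et al., 2021).

**Proposition 5.** Let $\Phi=I_d$ and $\Sigma=\operatorname{diag}(\rho_1I_k,\rho_2I_{d-k})$ with $1\le k\le n-2$. As $\rho_2\to0$ and then $\rho_1\to\infty$,
$$\mathcal E(w_{P^\star})\to V+\frac{\sigma^2k}{n-k-1}\cdot\frac{d-n}{d-n-1},\qquad
\mathcal E(w_O)\to V+\frac{\sigma^2k}{n-k-1}\cdot\frac{d-n}{d-k-1}.\tag{4}$$
Consequently, for Gaussian priors, as $n\to\infty$ with $d/n\to\gamma\in(1,\infty)$,
$$\sup_{\Sigma,\Phi,\delta}\ \frac{\min_{w\in\mathcal I}\mathcal E(w)}{\mathcal E(w_O)}\longrightarrow1+\frac1{\gamma+2\sqrt\gamma}.\tag{5}$$

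The limit in (5) tends to $4/3$ as $\gamma\downarrow1$, equals $(1+\sqrt2)/2$ at $\gamma=2$, and tends to $1$ as $\gamma\to\infty$. For $n=3000$, $d=3100$ and $k=2901$, the ratio of the limits in (4) is about $1.330$, while (2) gives the upper bound $1.347$.

### 5.3 Features of unequal norms

Proposition 3 needs some assumption on the features. Multiply each row of $X$ by an independent $\epsilon_i>0$ with $\epsilon_i^2$ uniform on $\{\alpha,2-\alpha\}$, where $0<\alpha<1$, and generate $y$ from the new rows. The covariance is still $\Sigma$. The long rows now give more reliable equations, and $\mathcal G$ does not record which rows these are. We show in A.6 that the supremum of $\min_P\mathcal E(w_P)/\mathcal E(w_O)$ over $n,d,\Sigma$ is then at least $1/(\alpha(2-\alpha))$, which is unbounded as $\alpha\to0$.

## 6 Binary signals

For a non-Gaussian prior, both the best interpolator and the best implicit bias can be nonlinear. One might expect a potential adapted to the prior to remain within a constant factor of the best interpolator. This fails already for random signs.

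**Proposition 6.** Let $\gamma$ be a sufficiently large integer, $d=\gamma n$, $\Sigma=I_d$ and $\sigma^2=e^{-1/\gamma}4^{-\gamma}$. Let $w^\star$ be uniform on $\mathcal C=\{\pm d^{-1/2}\}^d$. Then
$$\liminf_{n\to\infty}\ \min_{w\in\mathcal I}\mathcal E(w)\ge1-\frac2{\sqrt\gamma}.$$
In contrast, if $w_0$ minimizes $\|y-Xw\|$ over $\mathcal C$, then the interpolator $\widehat w=w_0+X^\dagger(y-Xw_0)$ satisfies
$$\limsup_{n\to\infty}\mathcal E(\widehat w)\le41\cdot4^{-\gamma}.$$

The zero estimator has risk $1$. Thus the data nearly determine the signal, while no function of $\mathcal G$ has more than a small correlation with it. The noise level is chosen between two nearby recovery thresholds, one for $(X,y)$ and one for $\mathcal G$.

The counting argument is in the style of all-or-nothing results for sparse regression (Reeves et al., 2019). The two-stage form of $\widehat w$ is that of the hybrid interpolators of Muthukumar et al. (2020). We do not claim that $w_0$ can be computed efficiently.

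## 7 Conclusion

We measured what an interpolator loses when its preference among solutions is fixed in advance. For Gaussian features and priors, one preconditioner is optimal among all implicit biases up to a factor $1+O(1/(d-n))$. Its worst-case price relative to the optimal interpolator is asymptotically $1+1/(\gamma+2\sqrt\gamma)$. For binary signals the price of the best implicit bias is unbounded.

Our proofs use the rotational invariance of the whitened features, and we have not shown that (5) extends to non-Gaussian features with independent coordinates. It also remains open which priors have a bounded price. Log-concave priors are a natural case to consider next.

## References

Amari, S., Ba, J., Grosse, R., Li, X., Nitanda, A., Suzuki, T., Wu, D. and Xu, J. (2021). When does preconditioning help or hurt generalization? *ICLR*.

Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.

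Cheng, C., Duchi, J. and Kuditipudi, R. (2022). Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*.

Dauber, A., Feder, M., Koren, T. and Livni, R. (2020). Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*.

Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*.

Oravkin, E. and Rebeschini, P. (2021). On optimal interpolation in linear regression. arXiv:2110.11258.

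Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices*. AMS.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Richards, D., Mourtada, J. and Rosasco, L. (2021). Asymptotics of ridge(less) regression under general source condition. *AISTATS*.

Sun, Y., Narang, A., Gulluk, H. I., Oymak, S. and Fazel, M. (2021). Towards sample-efficient overparameterized meta-learning. *NeurIPS*.

Varma, K. N. and Hassibi, B. (2025). Optimal implicit bias in linear regression. arXiv:2506.17187.

Woodworth, B., Gunasekar, S., Lee, J., Moroshko, E., Savarese, P., Golan, I., Soudry, D. and Srebro, N. (2020). Kernel and rich regimes in overparametrized models. *COLT*.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.

Zhou, L., Simon, J. B., Vardi, G. and Srebro, N. (2024). An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*.

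## A Supplementary Material

Throughout, $c=d-n$ and $\mu=1/(c-1)$. We work in whitened coordinates, with $Z=X\Sigma^{-1/2}$, $\beta=\Sigma^{1/2}w^\star$ and $u=\Sigma^{1/2}w$, so that $\mathcal E(w)=\mathbb E\|u-\beta\|^2$.

We use two standard facts about a $k\times k$ Wishart matrix $W$ with $\nu\ge k+2$ degrees of freedom and scale matrix $B$ (Muirhead, 1982, Section 3.2). First, $\mathbb EW^{-1}=B^{-1}/(\nu-k-1)$. Second, if $B=I_k$ and $x\ne0$ is fixed, then $\|x\|^2/(x^TW^{-1}x)\sim\chi^2_{\nu-k+1}$.

### A.1 Proof of Proposition 1

Put $W=ZZ^T$ and $U=W^{-1/2}Z$. The law of $Z$ is invariant under right multiplication by orthogonal matrices. Hence $U$ is uniform among $n\times d$ matrices with orthonormal rows, and it is independent of $W$. Define
$$\Pi=U^TU,\qquad N=I_d-\Pi,\qquad\eta=W^{-1/2}\xi,\qquad v=W^{-1/2}y=U\beta+\eta .$$
The whitened set of interpolators is $\{u:Uu=v\}$. Every element satisfies $\Pi(u-\beta)=U^T\eta$, and $\mathbb E\|\eta\|^2=\sigma^2n\mu=V$. Therefore every interpolator satisfies
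$$\mathcal E(w)=V+\mathbb E\|N(u-\beta)\|^2.\tag{6}$$

The vector $\eta$ is independent of $(U,\beta)$, and its law is rotation invariant. By the second Wishart fact, $\|\eta\|^2$ has the law of $\|\xi\|^2/\chi$ with $\chi$ independent of $\xi$. Thus $\eta$ has the multivariate Student law of $\xi/\sqrt\chi$.

Let $\zeta=\sigma g/\sqrt\chi$. Given $(U,\beta)$, the vector $U\zeta$ has this same law. Hence $(\beta,U,v)$ has the law of $(\beta,U,U\widetilde\beta)$, where $\widetilde\beta=\beta+\zeta=\Sigma^{1/2}\widetilde w$. This proves the first claim.

In this representation, knowing $\mathcal G$ is the same as knowing $(\Pi,\Pi\widetilde\beta)$. By (6), the best rule has $\Pi u=\Pi\widetilde\beta$ and $Nu=\mathbb E[N\beta\mid\mathcal G]$. Given $(\Pi,\beta,\Pi\zeta)$, the law of $N\zeta$ is symmetric, so $\mathbb E[N\zeta\mid\mathcal G]=0$. The best rule is therefore $u=\mathbb E[\widetilde\beta\mid\mathcal G]$. Since $\widetilde\beta$ is independent of $\Pi$, its conditional density is its own density restricted to the affine space and normalized. Undoing the whitening gives $w_I$. $\square$

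### A.2 Proof of Proposition 2

In A.2–A.6 we divide $y$ and $w^\star$ by $\sigma$, so that $\sigma=1$. The covariance of $\beta$ is then $S=\frac\delta d\Sigma^{1/2}\Phi\Sigma^{1/2}$.

Suppose that $U$ is fixed and that the noise in $v$ is centered, uncorrelated with $\beta$, and has covariance $L^{-1}$. The best linear predictor of $\beta$ is then $SU^T(USU^T+L^{-1})^{-1}v$. Its error covariance is $(S^{-1}+U^TLU)^{-1}$, which is minimal in the positive semidefinite order. The least error of a linear predictor of $N\beta$ is thus
$$h(L)=\operatorname{Tr}\big[N(S^{-1}+U^TLU)^{-1}\big].$$
For a scalar $\lambda>0$ we write $h(\lambda)=h(\lambda I_n)$.

Complete the rows of $U$ uniformly at random to an orthogonal matrix $O$. Then $O$ is Haar distributed and independent of $W$. Split $OSO^T$ into blocks $S_{11},S_{12},S_{21},S_{22}$, with $S_{11}=USU^T$, and put
$$T=S_{11}^{-1},\qquad M=S_{21}T,\qquad C=S_{22}-S_{21}TS_{12}\succ0 .$$
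By block inversion, $\Gamma=(OS^{-1}O^T+\operatorname{diag}(L,0))^{-1}$ has blocks
$$\Gamma_{11}=(T+L)^{-1},\qquad\Gamma_{21}=M\Gamma_{11},\qquad\Gamma_{22}=C+M\Gamma_{11}M^T,\tag{7}$$
and $h(L)=\operatorname{Tr}\Gamma_{22}$. In particular,
$$\lambda\mapsto h(\lambda)\text{ is convex and }\lambda\mapsto\lambda h(\lambda)\text{ is nondecreasing.}\tag{8}$$

*The risk of $w_O$.* Given $(U,W)$, the noise covariance is $W^{-1}$. Since $NZ^\dagger=0$, the whitened form $u_O$ of $w_O$ satisfies $Nu_O=NSU^T(USU^T+W^{-1})^{-1}v$. By (6),
$$\mathcal E(w_O)=V+\mathbb Eh(W).\tag{9}$$
For a Gaussian prior $Nu_O=\mathbb E[N\beta\mid X,y]$, so $w_O$ is then optimal among all interpolators.

*Response-linear implicit biases.* The pairs $(Z,y)$ and $(U,v)$ define the same affine space. A response-linear implicit bias therefore has the form $u=Q(U)v$, after conditioning on any auxiliary randomness. Given $U$ alone, the noise covariance is $\mathbb EW^{-1}=\mu I_n$. By (6), the risk is at least $V+\mathbb Eh(c-1)$.

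Now $\Sigma^{1/2}P^\star\Sigma^{1/2}=S+\mu I_d$ and $NU^T=0$. Hence the whitened form of $w_{P^\star}$ satisfies $Nu=NSU^T(USU^T+\mu I_n)^{-1}v$, and it attains the bound:
$$\mathcal E(w_{P^\star})=V+\mathbb Eh(c-1).\tag{10}$$

*Gaussian priors.* Use the representation in A.1, and reveal $U$, $v$ and $\chi$ to the estimator. This can only lower the optimal risk. The posterior covariance of $\beta$ is then $(S^{-1}+\chi\Pi)^{-1}$. Since $\mathbb E\chi=c+1$, (6) and (8) give
$$\mathcal E(w_I)\ge V+\mathbb Eh(\chi)\ge V+\mathbb Eh(c+1)\ge V+\frac{c-1}{c+1}\,\mathbb Eh(c-1).$$
With (10), this proves the first inequality in (1). The second holds because $w_{P^\star}\in\mathcal I$. $\square$

### A.3 Proof of Proposition 3

In this section $\Gamma$ is the matrix in (7) with $L=cI_n$, and $h=h(c)$. Let $t_1,\dots,t_n$ be the eigenvalues of $T$. The residual degrees of freedom are
$$a=n-c\operatorname{Tr}\Gamma_{11}=\sum_{i=1}^n\frac{t_i}{t_i+c}\in(0,n).$$
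Both $a$ and $h$ are smooth functions of $O$.

**Claim 1.** $\displaystyle\mathbb E[h(W)\mid O]\ge\frac{c}{c+1+a}\,h.$

*Proof.* Fix $O$. The law of $W$ is invariant under orthogonal conjugation, so we may work in a basis in which $T$ is diagonal. Conjugating by diagonal sign matrices shows that $\mathbb E(T+W)^{-1}$ is also diagonal.

Write $W=YY^T$, where $Y$ is a standard Gaussian $n\times d$ matrix. Fix $i$, let $y_i$ be the $i$th row of $Y$, and let $Y_-,W_-,T_-$ be obtained by deleting index $i$. The Schur complement formula gives
$$\frac1{[(T+W)^{-1}]_{ii}}=t_i+y_i^T\big(I_d-Y_-^T(T_-+W_-)^{-1}Y_-\big)y_i .$$
The expectation of the right side is
$$t_i+d-\mathbb E\operatorname{Tr}\big(I_{n-1}+T_-^{1/2}W_-^{-1}T_-^{1/2}\big)^{-1}.$$
The trace is convex in $W_-^{-1}$, and $\mathbb EW_-^{-1}=I_{n-1}/c$. Its expectation is therefore at least $\sum_{j\ne i}c/(t_j+c)\ge n-1-a$. For $n=1$ the trace and the sum are empty.

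A second use of Jensen's inequality gives $\mathbb E[(T+W)^{-1}]_{ii}\ge1/(t_i+c+1+a)$. Thus
$$\mathbb E(T+W)^{-1}\succeq\big(T+(c+1+a)I_n\big)^{-1}.$$
By (7), $\mathbb E[h(W)\mid O]\ge h(c+1+a)$. The claim follows from (8). $\square$

The next claim uses integration by parts for Haar measure, a standard tool in random matrix theory (Pastur and Shcherbina, 2011).

**Claim 2.** Let $\phi:\mathbb R\to[0,b_0]$ be Lipschitz with $\phi'\le b_1$ almost everywhere, where $b_1\ge0$. Then
$$\mathbb E[a\phi(a)h]\le\mathbb E[(n-a)\phi(a)]+\Big(b_0+\frac{b_1}2\Big)\mathbb Eh .$$

*Proof.* Mollification preserves both bounds and converges uniformly, so we may assume that $\phi$ is smooth. For $i\le n<j$ put
$$A=e_ie_j^T-e_je_i^T,\qquad K=e_ie_j^T+e_je_i^T,\qquad J=\operatorname{diag}(I_n,0).$$
Then $AJ-JA=-K$. Let $D_{ij}$ denote the derivative at $t=0$ along $O\mapsto e^{tA}O$. Invariance of Haar measure gives
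$$\mathbb E\,D_{ij}\big(\phi(a)\,e_i^T\Gamma e_j\big)=0.\tag{11}$$

The derivative of $OS^{-1}O^T=\Gamma^{-1}-cJ$ is $A\Gamma^{-1}-\Gamma^{-1}A+cK$. Hence
$$D_{ij}\Gamma=A\Gamma-\Gamma A-c\,\Gamma K\Gamma .$$
Writing $g_{ij}=e_i^T\Gamma e_j$ and using $a=n-c\operatorname{Tr}(J\Gamma)$, we obtain
$$D_{ij}\,g_{ij}=g_{jj}-g_{ii}-c\,g_{ii}g_{jj}-c\,g_{ij}^2,\qquad D_{ij}\,a=-2c\,e_i^T(\Gamma-c\,\Gamma J\Gamma)e_j .$$
Now sum (11) over the $n$ values of $i$ and the $c$ values of $j$. Since $c\operatorname{Tr}\Gamma_{11}=n-a$ and $\operatorname{Tr}\Gamma_{22}=h$, the result is
$$\mathbb E[a\phi(a)h]=\mathbb E[(n-a)\phi(a)]+\mathbb E[\phi(a)q_1]+\mathbb E[\phi'(a)q_2],$$
where, by (7),
$$q_1=c\operatorname{Tr}\big(M\Gamma_{11}^2M^T\big),\qquad q_2=2c\operatorname{Tr}\big(M\Gamma_{11}^2(I_n-c\Gamma_{11})M^T\big).$$
We have $0\preceq c\Gamma_{11}\preceq I_n$ and $\operatorname{Tr}(M\Gamma_{11}M^T)\le h$. Hence $0\le q_1\le h$. Since $2x(1-x)\le1/2$, also $0\le q_2\le h/2$. This proves the claim. $\square$

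Put $m=n/c$ and $R=m+\mathbb Eh$. By (8), (9), (10) and Claim 1,
$$\mathcal E(w_{P^\star})\le\frac{cR}{c-1},\qquad\mathcal E(w_O)\ge V+\mathbb E\frac{ch}{c+1+a}.\tag{12}$$

*Proof of (2).* Claim 2 with $\phi=1$ gives $\mathbb E[ah]\le n+\mathbb Eh$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac h{c+1+a}\ge\frac{(\mathbb Eh)^2}{(c+2)\mathbb Eh+n}\ge\frac{(\mathbb Eh)^2}{(c+2)R}.$$
Let $t=\mathbb Eh/R$, so that $V=\frac{cR}{c-1}(1-t)$. Then
$$\mathcal E(w_O)\ge\frac{cR}{c-1}\Big(1-t+\frac{c-1}{c+2}\,t^2\Big)\ge\frac{cR}{c-1}\Big(1-\frac{c+2}{4(c-1)}\Big).$$
The last bracket equals $\frac{3(c-2)}{4(c-1)}$, and (2) follows from (12).

*Proof of (3).* Let $\theta=(1+\sqrt\gamma)^{-2}$. Since $(m+1)/m=\gamma$, the Cauchy–Schwarz inequality gives, for $b\ge0$,
$$(b+m)(b+m+1)\ge b\big(\sqrt{m+1}+\sqrt m\big)^2=\frac{bm}\theta,\tag{13}$$
with equality at $b=\sqrt{m(m+1)}$.

Let $a_0=c/(\gamma+2\sqrt\gamma)$, which solves $a_0/(c+a_0)=\theta$. Define $\phi(x)=0$ for $x\le a_0$ and
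$$\phi(x)=\frac1{c+x}-\frac\theta x\qquad\text{for }x>a_0 .$$
This function is Lipschitz and takes values in $[0,1/c]$. Moreover $1/a_0\le(2\gamma+1)/c=3/c+2/n\le4$. So for $x>a_0$,
$$\phi'(x)\le\frac\theta{x^2}\le\frac1{x(c+x)}\le\frac4c .$$
Applying (13) with $b=(n-a)/a$ gives
$$\frac{n-a}{c+a}=\frac{bm}{b+m+1}\le\theta\Big(\frac{n-a}a+m\Big),$$
and hence $(n-a)\phi(a)\le\theta m$. Since $a/(c+a)\le\theta+a\phi(a)$, Claim 2 yields
$$\mathbb E\frac{ah}{c+a}\le\theta\,\mathbb Eh+\theta m+\frac3c\,\mathbb Eh\le\Big(\theta+\frac3c\Big)R .$$
Finally, $V\ge m$ and $\frac c{c+1+a}\ge1-\frac a{c+a}-\frac1c$. By (12),
$$\mathcal E(w_O)\ge\Big(1-\theta-\frac4c\Big)R,\qquad R\ge\Big(1-\frac1c\Big)\mathcal E(w_{P^\star}).$$
This implies (3) when $1-\theta-4/c\ge0$. Otherwise (3) is trivial. $\square$

### A.4 Proof of Proposition 4

By the Woodbury identity, $h(L)=\operatorname{Tr}S_{22}-\operatorname{Tr}[S_{21}(S_{11}+L^{-1})^{-1}S_{12}]$. Put $F=S_{11}+\mu I_n$ and $\Delta=W^{-1}-\mu I_n$. Then $\Delta$ is centered and independent of $O$, and
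$$(F+\Delta)^{-1}-F^{-1}=-F^{-1}\Delta F^{-1}+F^{-1}\Delta(F+\Delta)^{-1}\Delta F^{-1}.$$
Let $s_1=\tau_1/d$ be the largest eigenvalue of $S$, so that $F+\Delta\preceq s_1I_n+W^{-1}$. By rotational invariance,
$$\mathbb E\big[\Delta(s_1I_n+W^{-1})^{-1}\Delta\big]=\ell I_n,\qquad\ell=\mathbb E\frac{(1/\omega-\mu)^2}{s_1+1/\omega},$$
where $\omega$ is a uniformly chosen eigenvalue of $W$. Since $F\preceq(s_1+\mu)I_n$, (9) and (10) give
$$\mathcal E(w_{P^\star})-\mathcal E(w_O)\ge\frac{\ell}{(s_1+\mu)^2}\,\mathbb E\|S_{12}\|_F^2 .\tag{14}$$

We have $\mathbb E\omega=d\le2d^2\mu$ and $\mathbb E\omega^2=d(d+n+1)\le2d^2$. Also $\mathbb E[(1/\omega-\mu)\omega]=-(n+1)\mu$. By the Cauchy–Schwarz inequality,
$$\ell\ge\frac{(n+1)^2\mu^2}{s_1\mathbb E\omega^2+\mathbb E\omega}\ge\frac{n^2\mu^2}{2d^2(s_1+\mu)}.$$

Let $S_0$ be the traceless part of $S$, so that $\|S_0\|_F^2=\operatorname{Var}(\tau)/d$. By the fourth moments of the uniform law on the sphere, each diagonal entry of $OS_0O^T$ has second moment $2\|S_0\|_F^2/(d(d+2))$. Each off-diagonal entry therefore has second moment $\|S_0\|_F^2/((d-1)(d+2))$. Since $\mu c\ge1+1/d$,
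$$\mathbb E\|S_{12}\|_F^2=\frac{nc\operatorname{Var}(\tau)}{d(d-1)(d+2)}\ge\frac{n\operatorname{Var}(\tau)}{\mu d^3}.$$
Substitute both bounds in (14), use $n\mu=V$ and $d(s_1+\mu)=\tau_1+\gamma V$, and restore $\sigma^2$ by scaling. This gives the inequality.

Finally, $\operatorname{Var}(\tau)=0$ exactly when $\Phi$ is proportional to $\Sigma^{-1}$. In that case $S_{12}=0$, so $h(L)$ does not depend on $L$ and the two risks agree. $\square$

### A.5 Proof of Proposition 5

Let $E$ consist of the first $k$ columns of $I_d$, and let $B=E^T\Pi E$. This matrix is invertible almost surely. As $\rho_2\to0$, the matrix $(S^{-1}+U^TLU)^{-1}\preceq S$ converges to
$$E\Big(\frac d{\delta\rho_1}I_k+E^TU^TLUE\Big)^{-1}E^T,$$
which is increasing in $\rho_1$. Dominated convergence, followed by monotone convergence, gives
$$\mathbb Eh(c-1)\to\mu\,\mathbb E\operatorname{Tr}(B^{-1}-I_k),\qquad\mathbb Eh(W)\to\mathbb E\operatorname{Tr}\big[(I_k-B)(E^TZ^TZE)^{-1}\big].$$

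Given $U$, the matrix $E^TZ^TZE=(UE)^TW(UE)$ is Wishart with $d$ degrees of freedom and scale $B$. Its inverse has conditional mean $B^{-1}/(d-k-1)$. So the second limit is $\mathbb E\operatorname{Tr}(B^{-1}-I_k)/(d-k-1)$.

Unconditionally, the same matrix is Wishart with $n$ degrees of freedom and scale $I_k$. Hence $\mathbb EB^{-1}=\frac{d-k-1}{n-k-1}I_k$, and
$$\mathbb E\operatorname{Tr}(B^{-1}-I_k)=\frac{kc}{n-k-1}.$$
This proves (4).

For (5), note that $1/(1-\theta)=1+1/(\gamma+2\sqrt\gamma)$. The upper bound follows from (3) and $w_{P^\star}\in\mathcal I$. For the lower bound, let $m=1/(\gamma-1)$ and choose $k$ so that $k/(n-k)\to b=\sqrt{m(m+1)}$. The two expressions in (4) converge to
$$b+m\qquad\text{and}\qquad b+m-\frac{bm}{b+m+1}=(1-\theta)(b+m),$$
where we used the equality case of (13). By (1), $\mathcal E(w_I)/\mathcal E(w_{P^\star})\to1$ uniformly in $\Sigma,\Phi,\delta$. This proves (5). $\square$

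### A.6 Proof of the statement in Section 5.3

The rescaled whitened design is still invariant under right multiplication by orthogonal matrices, so $U$ is uniform and independent of $W$. Now $\mathbb EW^{-1}=\kappa\mu I_n$, where $\kappa=\mathbb E\epsilon_1^{-2}=1/(\alpha(2-\alpha))$. The argument for (10), with $\kappa\mu$ in place of $\mu$, gives
$$\min_P\mathcal E(w_P)=\kappa n\mu+\mathbb Eh\big((c-1)/\kappa\big).$$
Take the limit of A.5 with $k=1$. This expression tends to $\kappa\mu\big(n+\frac c{n-2}\big)\ge\frac\kappa{n-2}$. The limit of $\mathcal E(w_O)$ is at most
$$\kappa n\mu+\mathbb E\Big(\sum_{i\le n}\epsilon_i^2z_i^2\Big)^{-1},$$
where the $z_i$ are independent standard normal variables. The first term vanishes as $d\to\infty$. The second is $(1+o(1))/n$ as $n\to\infty$, by the law of large numbers. The required uniform integrability follows from $\epsilon_i^2\ge\alpha$. Hence the supremum of the ratio is at least $\kappa$. $\square$

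### A.7 Proof of Proposition 6

Here $Z=X$ and $\beta=w^\star$. Write $s=\sigma^2$, so that
$$\gamma\log2+\tfrac12\log s=-\frac1{2\gamma}.\tag{15}$$
We fix a large $\gamma$ and let $n\to\infty$. "With high probability" means with probability tending to one, and the constants in $O(\cdot)$ are absolute.

For $\beta'\in\mathcal C$ put $q=\langle\beta,\beta'\rangle$ and $t=(1-q)/2$, so that $\|\beta'-\beta\|^2=4t$. At most $e^{dH(t)}$ points have a given value of $t$, where $H$ is the binary entropy in nats, and $H(t)\le\log2-q^2/2$. Call $\beta'$ *near* if $t\le10s$, and *far* if $|q|\le2/\sqrt\gamma$.

We use two standard bounds. First, $\mathbb P(\chi_n^2\le xn)\le(ex)^{n/2}$. Second, a ball of radius $\varrho$ in $\mathbb R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$.

**Step 1.** *With high probability, every $\beta'\in\mathcal C$ with $\|X(\beta'-\beta)\|^2\le5ns$ is near or far.*

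Since $\|X(\beta'-\beta)\|^2\sim4t\chi_n^2$, the expected number of such points with a given $t>0$ is at most $e^{nf(t)}$, where
$$f(t)=\gamma H(t)+\frac12\log\frac{5es}{4t}.$$
A point that is neither near nor far falls into one of three cases.

- If $10s\le t\le\gamma^{-2}$, then $f(t)\le\gamma H(\gamma^{-2})+\frac12\log(e/8)$.
- If $\gamma^{-2}\le t\le1/4$, then $f(t)\le-\gamma/8+\frac12\log(5e\gamma^2/4)$, by (15).
- If $t\ge1/4$ and $|q|>2/\sqrt\gamma$, then $f(t)\le-2+\frac12\log(5e)$, by (15).

For large $\gamma$, each bound is below $-1/4$. A union bound over the $d+1$ values of $t$ completes the step.

**Step 2.** *The upper bound.*

Condition on $\beta$, $z=X\beta$ and $\xi$. With high probability, $\|z\|^2\ge n(1-s)$ and $\|\xi\|^2\le ns(1+s)$, and we assume that both hold. For a far point $\beta'$ we have $X\beta'=qz+\sqrt{1-q^2}\,g$, where $g$ is conditionally $\mathcal N(0,I_n)$.

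The event $\|y-X\beta'\|\le\|\xi\|$ confines $g$ to a ball of squared radius at most $ns(1+s)/(1-q^2)$. On this ball $\sqrt{1-q^2}\,\|g\|\ge(1-q)\|z\|-2\|\xi\|$, so
$$\|g\|^2\ge n\Big(\frac{1-q}{1+q}-O(\sqrt s)\Big).$$
Multiplying the volume of the ball by the largest Gaussian density on it, we bound the probability of the event by
$$\exp\Big(n\Big[\frac12\log\frac s{1-q^2}+\frac q{1+q}+O(\sqrt s)\Big]\Big).$$
For small $|q|$ we have $-\frac12\log(1-q^2)+\frac q{1+q}\le q-q^2/4$. By (15), the expected number of far points with a given $q$ for which the event holds is at most $e^{nx}$, where
$$x=-\frac1{2\gamma}+q-\frac{2\gamma+1}4q^2+O(\sqrt s)\le-\frac1{2\gamma}+\frac1{2\gamma+1}+O(2^{-\gamma})<0 .$$
Since $\|y-Xw_0\|\le\|\xi\|$, a union bound shows that with high probability $w_0$ is not far. Also $\|X(w_0-\beta)\|^2\le4\|\xi\|^2\le5ns$, so by Step 1 it is near.

As $\|w_0-\beta\|\le2$ always, we get $\mathbb E\|w_0-\beta\|^2\le40s+o(1)$. We have $N\widehat w=Nw_0$ and $V\to s/(\gamma-1)$. By (6), $\limsup\mathcal E(\widehat w)\le41s$.

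**Step 3.** *The lower bound.*

Every implicit bias is a function of $(U,v)$ and independent randomness. Let $\beta'$ be a fresh draw from the posterior of $\beta$ given $(U,v)$. Then every $w\in\mathcal I$ satisfies
$$\mathcal E(w)\ge\mathbb E\big\|\beta-\mathbb E[\beta\mid U,v]\big\|^2=1-\mathbb E\langle\beta,\beta'\rangle.\tag{16}$$

Both $v-U\beta$ and $v-U\beta'$ have the law of $\eta$, and $\|\eta\|^2\to s/(\gamma-1)$ in probability. The standard bound on the norm of a Gaussian matrix gives $\|W\|\le n(\sqrt\gamma+2)^2$ with high probability. So for large $\gamma$, with high probability,
$$\|X(\beta'-\beta)\|^2\le\|W\|\,\|U(\beta'-\beta)\|^2\le5ns .$$
By Step 1, $\beta'$ is near or far with high probability. It remains to show that the probability of being near tends to zero.

This probability depends only on the law of $(\beta,U,\eta)$. By A.1 we may take $\eta=\sqrt{s/\chi}\,g$ with $g\sim\mathcal N(0,I_n)$. Since $\|U\beta\|^2\to1/\gamma$ in probability, the event
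$$\Omega=\big\{\chi\le c(1+s),\ \ \|g\|^2\ge n(1-s),\ \ \|v\|\le\varrho\big\},\qquad\varrho=\frac{1+2\sqrt s}{\sqrt\gamma},$$
holds with high probability. On $\Omega$, the conditional density of $v$ given $(\beta,U,\chi)$ is at most
$$p_0=\Big(\frac{c(1+s)}{2\pi s}\Big)^{n/2}e^{-n(1-s)/2}.$$
Each value of $\beta'$ is near at most $e^{dH(10s)}$ values of $\beta$. Condition on $(U,\chi)$, sum over the $2^d$ values of $\beta$, and integrate over $\|v\|\le\varrho$. This gives
$$\mathbb P(\beta'\text{ is near},\ \Omega)\le2^{-d}\,e^{dH(10s)}\,p_0\Big(\frac{2\pi e\varrho^2}n\Big)^{n/2}.$$
We have $\gamma H(10s)=O(\sqrt s)$. By (15), the logarithm of the right side, divided by $n$, is
$$\frac1{2\gamma}+\frac12\log\Big(1-\frac1\gamma\Big)+O(\sqrt s)\le-\frac1{4\gamma^2}+O(2^{-\gamma})<0 .$$
Hence $\beta'$ is far with high probability, and $\limsup\mathbb E\langle\beta,\beta'\rangle\le2/\sqrt\gamma$. Together with (16), this proves the lower bound. $\square$
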